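# Asymptotically Optimal Matched Tuples for Survey Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finely stratified experiments randomize within matched groups of $k$ units. Minimizing the within-group sum of squares is NP-hard, and the available guarantee for general $k$ gives only a rate at which this objective tends to zero. We construct an algorithm whose objective, divided by the true minimum, converges to one. For any fixed $k$, it runs in time $O(n\log n)$ with three or more covariates and $n^{1+o(1)}$ with two. The result covers both the sampling and the assignment stage, and allows mixed, Gaussian and heavy-tailed covariates. It follows from an approximation bound that holds for every data set. We also determine exactly which covariate distributions admit tight matching.

## 1 Introduction

An experimenter who stratifies finely must first decide which units belong together. Given covariates $\psi_1,\dots,\psi_n\in\mathbb R^v$, a partition $\mathcal G$ into groups with centroids $\bar\psi_g$ is usually judged by

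$$F(\mathcal G)=\frac1n\sum_{g\in\mathcal G}\sum_{i\in g}|\psi_i-\bar\psi_g|^2. \tag{1.1}$$

When $F(\mathcal G_n)=o_p(1)$, a condition called tight matching, unadjusted treatment effect estimators attain the semiparametric variance bound. The size of $F$ governs how quickly they do so.

For example, treating one third of the participants calls for matched triples. Optimal pairs can be found in polynomial time, but finding optimal triples is NP-hard (Pyatkin et al., 2017). Cytrynbaum (2026a) therefore sorts the units along a path through a grid and polishes the resulting groups. His main result, Theorem 3.1, states that if $E|\psi|^\alpha<\infty$ for some $\alpha>v+1$, then

$$F(\mathcal G_n)=o_p\big(n^{2/\alpha-2/(v+1)}\big). \tag{1.2}$$

This shows that matches become close, but does not compare them with the best matches available in the sample. Write $F_n^*$ for the minimum of (1.1). We give a near-linear time algorithm with

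$$F(\mathcal G_n)/F_n^*\overset{p}{\to}1. \tag{1.3}$$

Wherever (1.3) holds, no algorithm can improve either the rate or the leading constant. Our contributions are as follows.

1. Theorem 3.1 shows that, on every data set, the algorithm's expected gap to the optimum is an arbitrarily small fraction of an explicit bound on the optimum. For bounded covariates the gap is at most $\epsilon n^{-2/v}$, for any $\epsilon>0$ and $v\ge2$.
2. Theorem 3.2, our main result, establishes (1.3) for several broad classes of distributions. For $v\ge4$, these include every distribution covered by (1.2) that is not purely singular.
3. Theorem 3.3 shows that the sorting step alone improves (1.2) by a power of $n$ for every $v\ge2$. It also replaces the moment assumption by $t^2P(|\psi|>t)\to0$, which is necessary for tight matching by any method.

Section 4 draws the consequences for treatment effect estimation.

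### 1.1 Related Literature

Match quality guarantees were given for pairs by Bai et al. (2022), for $k=2^\ell$ by Bai et al. (2024), and for general $k$ by Cytrynbaum (2026a). For pairs with covariates in $[0,1]^v$ and $v\ge3$, Cytrynbaum (2026b) shows that pairings stable under swaps attain the optimal order $n^{-2/v}$. Our Lemma A.2 uses swaps in the same spirit. For $k=2$, what we add to exact pairing is speed.

When $k$ divides $n$, $F_n^*$ is the squared Wasserstein error of the best approximation to the empirical measure by $n/k$ equally weighted atoms. Rates for that problem are due to Chevallier (2018), Quattrocchi (2024) and Seeger (2025). For $\alpha>2$, the exponents in Theorem 3.3(i) are those of Seeger's Theorem 1.1, and we do not claim them as new. Our bound on the cost of sorting follows the multiscale method of Dereich et al. (2013). These results bound the size of the optimum and do not give (1.3).

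Asymptotically optimal heuristics for random geometric problems go back to Karp (1977) for tours and Dyer and Frieze (1984) for matchings. The related limit theory for power-weighted distances, such as Steele (1988), mainly treats bounded data and powers below the dimension. The plane is therefore the critical case for (1.1).

Our algorithm uses the randomly shifted dissection and dynamic program of Arora (1998). We borrow the notion of badly cut objects from Cohen-Addad et al. (2021). Arora's analysis does not extend to squared distances in general: the squared-distance tour problem is APX-hard in three dimensions (de Berg et al., 2010). The new ingredients are two structure results for matched tuples, Lemmas A.3 and A.4. The second adapts Arora's patching idea to squared distances and charges its cost to area.

## 2 Setting and Designs

There are $n$ eligible units with iid covariates $\psi_i\sim P$. We write $|\cdot|$ for the Euclidean norm and $\mathbb B(x,r)$ for the open ball.

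A set $S_n\subseteq[n]$ is divided into $L$ propensity strata $S_1,\dots,S_L$, with tuple sizes $k_l\ge2$. A partition is *admissible* if it splits each $S_l$ into *full* groups of size $k_l$ and at most one smaller *remainder* group. Let $F_n^*$ be the minimum of $F$ over admissible partitions. Unless stated otherwise, $v$, $L$ and the $k_l$ are fixed.

**Two Stages.** At the sampling stage, $S_n=[n]$. At the assignment stage, $S_n=\{i:T_i=1\}$. The indicators $T_i$ are drawn independently across the first-stage groups, by complete randomization in full groups and by coin flips in remainders. Sampling propensities are at least some $q_0>0$. Given the covariates and the first-stage partition, the $T_i$ thus have means at least $q_0$ and nonpositive covariances. Strata may depend on the covariates and on earlier stages.

**Dimension.** A set $\mathcal X$ has *dimension at most $d$* if there is a $K$ such that, for all $0<h\le R$, the set $\mathcal X\cap\{|x|\le R\}$ is covered by $K(R/h)^d$ balls of radius $h$. This always holds for $d\ge v$. It also holds for a finite union of $d$-dimensional affine subspaces, as when all but $d$ covariates take finitely many values.

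## 3 Algorithm and Match Quality Guarantee

We describe the algorithm for one stratum $S$ with tuple size $k$. It is run on each stratum at each stage with fresh randomness. Write

$$W(g)=\sum_{i\in g}|\psi_i-\bar\psi_g|^2,\qquad W(\mathcal G)=\sum_{g\in\mathcal G}W(g)=nF(\mathcal G),$$

and let $W^*$ be the minimum of $W$. We may assume that the covariates in $S$ are not all equal. The algorithm has one integer parameter $M$.

1. *Random dissection.* Let $z$ be the vector of coordinatewise minima and $\Delta$ twice the largest coordinate range. Draw $U$ uniformly from $[0,\Delta)^v$. Repeatedly split the root cube $z-U+[0,2\Delta)^v$ into $2^v$ half-open subcubes. All the cubes obtained are called *cells*.
2. *Tree sorting.* List the units in depth-first order, so that the units of every cell are consecutive. Cut the list into runs of $k$, the last of which may be shorter.
3. *Dynamic program.* Run the procedure below, and return the better of its output and the partition from step 2.

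**Dynamic Program.** Call a partition *$M$-light* if, in every cell, at most $M$ units belong to groups that are not contained in that cell. The program searches approximately over such partitions.

It works on the compressed tree. The leaves are the maximal sets of units with identical covariates. The internal nodes are the *branching* cells, those with at least two nonempty subcubes. Set $b=\lceil\log_2M^2\rceil$ if $v\ge3$, and $b=\lceil\log_2(M^2\log_2n)\rceil$ if $v=2$.

A *partial solution* at a node consists of a set $X$ of at most $M$ *exported* units, together with a partition of the node's other units. The groups have size $k$, except that one may have size $|S|\bmod k$. The *signature* records whether this remainder has been formed. At a node of side $h$, it also records the multiset of cells of side $2^{-b}h$ occupied by $X$. At a leaf, it records $|X|$ instead.

Each node stores a cheapest partial solution found for each signature. At a leaf, every feasible signature has cost zero. At an internal node, try every choice of one stored solution per child. Pool their exported units, and try every way of forming new groups from the pool that yields a partial solution. The output is the solution at the top node with $X=\emptyset$.

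**Running Time.** In the usual real RAM model for quadtrees, the compressed tree is built in time $O(n\log n)$ (Har-Peled, 2011, Chapter 2). It has fewer than $2n$ nodes. Each node has at most $2(2^{bv}+1)^M$ signatures, at most $2^v$ children, and pools of at most $2^vM$ units. The total time is therefore

$$O(n\log n)+nM^{O(M)}\quad(v\ge3),\qquad\quad n(M\log n)^{O(M)}\quad(v=2).$$

Taking $M_n\asymp\sqrt{\log\log n}$ gives $O(n\log n)$ and $n^{1+o(1)}$ respectively.

**Finite Sample Guarantee.** For $R\in2^{\mathbb Z}$, let $m_R(S)$ count the units of $S$ with $R<|\psi_i|\le2R$. Define

$$B_d(S)=\sum_{R:\ m_R(S)>0}R^2\,m_R(S)^{1-2/d}.$$

If $r=\max_{i\in S}|\psi_i|$, then $r^2/4\le B_d(S)\le\frac43r^2|S|^{1-2/d}$ for $d\ge2$.

**Theorem 3.1 (Approximation).** *There is an $M_0=M_0(v,k)$ such that the following holds for all $M\ge M_0$ and every data set. Expectations are over $U$, and $\mathcal G$ is the output.*

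*(i) If $v=2$, then $W^*\le CB_2(S)$ and*
$$E\,W(\mathcal G)\le W^*+CM^{-1/2}B_2(S).$$

*(ii) If $v\ge3$ and the data lie in a set of dimension at most $d>2$, then $W^*\le CB_d(S)$ and*
$$E\,W(\mathcal G)\le W^*+CM^{-(d-2)/(dv)}B_d(S).$$

*The constant $C$ depends only on $v,k,d,K$.*

The algorithm does not use $d$, and $d=v$ is always allowed. Let $\alpha_*=2v/(v-2)$ for $v\ge3$ and $\alpha_*=\infty$ for $v\le2$. Our main result is the following.

**Theorem 3.2 (Algorithm Guarantee).** *Let $v\ge2$ and $M_n\to\infty$. Suppose that one of the following holds.*

*(a) The support of $P$ has dimension at most $d>2$, and $E|\psi|^\alpha<\infty$ for some $\alpha>2d/(d-2)$. The set of $x$ with $\limsup_{r\to0}r^{-d}P(\mathbb B(x,r))<\infty$ has positive probability. Put $\mu_n=n^{1-2/d}$.*

*(b) $v=2$, and $P$ has bounded support and is not purely singular. Put $\mu_n=1$.*

*(c) $v=2$, and $P$ has a density within constant factors of $\exp(-|Hx|^\gamma)$, for some invertible $H$ and $\gamma>0$. Put $\mu_n=(\log n)^{2/\gamma}$.*

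*(d) $P(|\psi|>t)$ is regularly varying with index $-\xi$, where $0<\xi<\alpha_*$. Put $\mu_n=t_n^2$, where $nP(|\psi|>t_n)\to1$.*

*Then, at both the sampling and the assignment stage,*

$$F(\mathcal G_n)/F_n^*\overset{p}{\to}1,$$

*and $F_n^*$ is of exact order $\mu_n/n$ in probability.*

By Lebesgue differentiation, the last condition in (a) holds with $d=v$ whenever $P$ is not purely singular. No smoothness or bounds on the density are needed. Since $\alpha_*<v+1$ for $v\ge4$, the moment condition is then weaker than the one in (1.2).

Case (a) also covers discrete covariates with finitely many values alongside three or more jointly continuous ones. Cases (a) and (c) together cover every centered nondegenerate Gaussian law, and hence every nondegenerate one, because $F$ and the algorithm are translation invariant. Case (d) allows Pareto tails, even with infinite variance.

**Tight Matching.** The next result needs only steps 1 and 2, and applies to every $v\ge1$.

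**Theorem 3.3 (Tree Sorting).** *Let $\mathcal G_n$ be the partition from step 2, or any admissible partition whose objective is no larger.*

*(i) Allow $L$ and $\bar k=\max_lk_l$ to grow, with $N=n/(\bar kL)\to\infty$. If $E|\psi|^\alpha<\infty$ for some $\alpha\ge2$, then*

$$E\,F(\mathcal G_n)=\begin{cases}o(N^{2/\alpha-1}),&\alpha<\alpha_*,\\ O((\log N/N)^{2/v}),&\alpha=\alpha_*,\\ O(N^{-2/v}),&\alpha>\alpha_*.\end{cases}$$

*(ii) For fixed $L$ and $k_l$, if $t^2P(|\psi|>t)\to0$ as $t\to\infty$, then $F(\mathcal G_n)=o_p(1)$. If this tail condition fails, then for $S_n=[n]$ and $L=1$, even $F_n^*$ does not converge to zero in probability.*

For instance, with nine covariates, (1.2) requires more than ten moments. Theorem 3.3 gives the faster rate $n^{-2/9}$ from three.

**Remark 3.4 (Scope).** We prove (1.3) only for fixed tuple sizes, and not for every distribution. Examples left open include bounded laws concentrated on curves, and planar laws with irregular unbounded tails.

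## 4 Asymptotic Theory

The central limit theorem of Cytrynbaum (2026a, Theorem 4.2) uses the partitions only through tight matching. By Theorem 3.3, it applies to our designs whenever $t^2P(|\psi|>t)\to0$. Theorem 3.2 adds a second-order statement.

Suppose that all units are enrolled, $L=1$, $k$ divides $n$, and a fraction $p\in(0,1)$ of each group is treated. Let the potential outcomes be square integrable and iid jointly with the covariates. Put $\bar Y=(1-p)Y(1)+pY(0)$ and $m(\psi)=E[\bar Y\mid\psi]$. The difference in means $\hat\theta$ has variance bound

$$V=\operatorname{Var}(Y(1)-Y(0))+\frac{E\operatorname{Var}(\bar Y\mid\psi)}{p(1-p)}.$$

**Corollary 4.1 (Excess Variance).** *Assume case (a), or case (b) with $d=2$. If $m$ is Lipschitz, then $n\operatorname{Var}(\hat\theta)-V=O(n^{-2/d})$. Moreover, average this excess over the models $m(\psi)=u'\psi$, with $u$ uniform on the unit sphere. The average is within a factor $1+o(1)$ of its minimum over all rules for forming $k$-tuples from the covariates.*

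## 5 Recommendations for Practice

Steps 1 and 2 amount to a single sort and need no grid size. Their output can be polished by balanced $k$-means (Malinen and Fränti, 2014), or compared with that of any other method. Keeping the partition with the smaller objective preserves all our bounds on $F$.

Step 3 is a theoretical construction. Its running time has very large constants, and we have not implemented it. It shows that NP-hardness imposes no first-order loss in match quality for the distributions in Theorem 3.2.

## A Proof of Matching Algorithm Guarantee

In this appendix the stratum and its covariates are fixed, and only $U$ is random. The variable $h$ ranges over the cell sides $2\Delta,\Delta,\Delta/2,\dots$, and $R$ ranges over $2^{\mathbb Z}$. For $h\le\Delta$, the grid of side $h$ has a uniform offset, independently across coordinates.

Write $\beta=1-2/d$, $r=\max_{i\in S}|\psi_i|$, and $\ell_g$ for the diameter of a group. Note that $\Delta\le4r$ and

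$$W(g)=\frac1{|g|}\sum_{\{i,j\}\subseteq g}|\psi_i-\psi_j|^2. \tag{A.1}$$

### A.1 Sorted and Optimal Partitions

For $A\subseteq S$, define

$$\Gamma(A)=\sum_hh^2\sum_{Q\text{ of side }h}\min\big(k,\ \#\{i\in A:\psi_i\in Q,\ |\psi_i|>h\}\big).$$

**Lemma A.1 (Sorting).** *List $A$ in tree order and cut it into runs of size at most $k$. The runs have total cost at most $32v\,\Gamma(A)$. If the data lie in a set of dimension at most $d>2$, then*

$$\Gamma(A)\le C\sum_RR^2\min\big(m_R(A),\ k^{2/d}m_R(A)^\beta\big),$$

*where $C$ depends only on $v,d,K$.*

*Proof.* Consider two units of a run at distance $t>0$. Choose the side $h$ with $2\sqrt vh<t\le4\sqrt vh$. The two units lie in different cells of side $h$, and one of them has norm above $h$. Charge $t^2\le16vh^2$ to that unit.

By (A.1), a run then costs at most $16v\sum_hh^2$ times the number of its members that have norm above $h$ and whose cell of side $h$ does not contain the run. At most two runs meet a given cell without being contained in it, and they hold at most $2k$ units. This proves the first claim.

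Since $\Gamma$ is subadditive, it remains to treat $m\ge1$ units with norms in $(R,2R]$. Only sides $h<2R$ contribute. At most $3^vK(2R/h)^d$ cells of side $h$ are occupied, so

$$\Gamma\le C\sum_{h<2R}h^2\min\big(m,\ k(R/h)^d\big).$$

Using the first term of the minimum throughout gives $CmR^2$. Splitting the sum at $h=R(k/m)^{1/d}$ gives two geometric series, each at most $CR^2k^{2/d}m^\beta$. ∎

Fix an optimal admissible partition $\mathcal G^*$, chosen independently of $U$.

**Lemma A.2 (Packing).** *The full groups of $\mathcal G^*$ satisfy $\sum_g\ell_g^v\le(8kr)^v$. For $\eta\in(0,1]$, a cell of side $h$ meets at most $C\eta^{-v}$ full groups with $\ell_g>\eta h$.*

*Proof.* Let $g\ne g'$ be full groups with centroids $c,c'$ and members $x,x'$. Swapping $x$ and $x'$ changes the cost by $2\langle x-x',c-c'\rangle-2|x-x'|^2/k$. Optimality gives

$$\langle x-x',c-c'\rangle\ge|x-x'|^2/k. \tag{A.2}$$

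Hence $|x-x'|\le k|c-c'|$ for all such $x,x'$, and so $|c-c'|\ge\max(\ell_g,\ell_{g'})/(2k)$. The balls $\mathbb B(\bar\psi_g,\ell_g/(4k))$ are therefore disjoint. They lie in $\mathbb B(0,2r)$, and comparing volumes gives the first claim.

For the second claim, move the origin into the cell and put $\rho=\sqrt vh$. Consider the full groups that meet the cell and have $\ell_g>\eta h$. By disjointness of the balls, at most $C\eta^{-v}$ of them have $|c|\le4\rho$. Each of the others has $\ell_g\ge|c|-\rho\ge\frac34|c|$.

Cover $\mathbb R^v$ by $C$ cones, within each of which any two directions have cosine at least $3/4$. Take two of these other groups whose centroids lie in one cone. Let $x'$ be a member of $g'$ in the cell, so $|x'|\le|c|/4$. Averaging (A.2) over $x\in g$ gives $\langle c-x',c-c'\rangle\ge0$. Thus

$$\tfrac12|c||c'|\le\langle c-x',c'\rangle\le\langle c-x',c\rangle\le\tfrac54|c|^2.$$

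The centroid norms in one cone therefore lie in $[\rho_0,\frac52\rho_0]$ for some $\rho_0>0$. These centroids are at least $3\rho_0/(8k)$ apart, so there are at most $C$ of them. ∎

### A.2 Light Partitions

The *home* of a group with $\ell_g>0$ is the smallest cell containing it. Its *level* $\lambda_g$ is half the side of its home.

Fix $\eta\le1/4$, a power of $1/2$. Call a full group of $\mathcal G^*$ *badly cut* if $0<\ell_g\le\eta\lambda_g$. Such a group is split by the grid of the smallest side $h\ge\ell_g/\eta$, and this side is at most $\Delta$. That grid splits $g$ with probability at most $v\ell_g/h$. Hence

$$P(g\text{ is badly cut})\le v\eta. \tag{A.3}$$

In both lemmas below, we keep every group that is not badly cut and regroup the units of the others. Suppose that a kept full group meets a cell of side $h$ and is not contained in it. Then $\lambda_g\ge h$, so $\ell_g>\eta h$. By Lemma A.2, the kept groups, including the remainder, contribute at most $C\eta^{-v}$ units to the lightness count of any cell.

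**Lemma A.3 (Dimension Above Two).** *If the data lie in a set of dimension at most $d>2$, there is a $C_0\eta^{-v}$-light admissible partition $\mathcal G'$, depending on $U$, with*
$$E\,W(\mathcal G')\le W^*+C\eta^\beta B_d(S).$$
*Here $C_0$ depends only on $v$ and $k$.*

*Proof.* Let $A$ be the union of the badly cut groups. Its size is a multiple of $k$. List $A$ in tree order and cut it into runs of $k$. This adds at most $2k$ units to the lightness count of each cell. By (A.3), $E\,m_R(A)\le v\eta\,m_R(S)$. Lemma A.1 and Jensen's inequality bound the expected cost of the runs by $C\eta^\beta B_d(S)$. ∎

**Lemma A.4 (The Plane).** *If $v=2$, there is a $C_0\eta^{-2}$-light admissible partition $\mathcal G'$, depending on $U$, with $E\,W(\mathcal G')\le W^*+C\eta r^2$.*

*Proof.* Almost surely no unit lies on a grid line. Say that a line has level $h$ if it belongs to the grid of side $h$ but not to the grid of side $2h$.

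A badly cut group of level $h$ is split by at least one of the two midlines of its home, both of level $h$. Assign the group to the vertical midline if that line splits it, and to the horizontal one otherwise. We describe the vertical case. The horizontal case is the same with the coordinates exchanged.

*Step 1: regrouping.* Define the *anchor* $y_g$ of a group as the height of its member with the smallest index. Divide each vertical line of level $h$ into segments, using the grid of side $\eta h$. A *chain* consists of the groups assigned to one line whose anchors fall in one segment. All groups in a chain have the same home.

Let unit $i$ belong to a group $g$ of the chain, and let $s_i\le\ell_g$ be its distance from the line. Let $h_i$ be the smallest cell side exceeding $s_i$. Let $z_i$ be the height of the center of the cell of side $h_i$ containing $i$. Since $h_i\le2s_i$, this height is within $\ell_g$ of the height of $i$, and within $2\ell_g$ of $y_g$.

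List the chain's units on the left of the line by increasing $z_i$, followed by those on the right by decreasing $z_i$. Cut this list into runs of $k$. These runs are the new groups.

*Step 2: lightness.* Fix a cell $Q$ of side $h'$. We count the regrouped units in $Q$ whose new group is not contained in $Q$. By Lemma A.2, at most $C\eta^{-2}$ of them come from groups with $\ell_g>\eta h'$.

Consider any other such unit, coming from a group $g$ of level $h$. If $h<h'$, the home of $g$ lies inside $Q$, and so does the new group. Hence $h\ge h'$. The line of $g$ then belongs to the grid of side $h'$ and passes within $\eta h'$ of the unit, so it contains a side of $Q$. The anchor is within $\eta h'$ of the range of that side, and the segments have length at least $\eta h'$. Thus at most $1/\eta+3$ chains are involved for each of the four sides of $Q$.

In each such chain, the units in $Q$ are exactly those that lie on the same side of the line as $Q$ and have $z_i$ in the interior of the vertical range of $Q$. To see this, note that a unit in $Q$ has $s_i<h'$. So $h_i\le h'$, and its cell of side $h_i$ lies in $Q$. Conversely, if $h_i>h'$, then $z_i$ is a grid height for side $h'$ and is not in that interior. If $h_i\le h'$, the unit lies in the column of $Q$, and in the row of side $h'$ containing $z_i$.

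The units in $Q$ are therefore consecutive in the list. At most two runs per chain meet $Q$ without being contained in it. The total count is at most $C\eta^{-2}$.

*Step 3: the cost of a chain.* Let the line have abscissa $t$, and let $x_1,x_2,\dots$ be the covariates in list order. By Cauchy–Schwarz, the runs cost at most $k^2\sum_j|x_{j+1}-x_j|^2$.

Attach to each unit the anchor of its original group. Sort these numbers increasingly over the left units and decreasingly over the right units, obtaining $w_1,w_2,\dots$. Sorting is a contraction in Euclidean norm, so the bounds in Step 1 give

$$\sum_j|x_j-(t,w_j)|^2\le12k\sum_{g\text{ in chain}}\ell_g^2.$$

Every group in the chain has members on both sides of the line. Hence the sequence $w_j$ climbs through all the anchors of the chain and then descends through the same anchors. The cost of the chain is at most

$$C\sum_{g\text{ in chain}}\ell_g^2+C\sum\text{gap}^2, \tag{A.4}$$

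where the gaps are those between consecutive anchors of the chain. By (A.3) and Lemma A.2, the first term, summed over all chains, has expectation at most $C\eta r^2$.

*Step 4: the gaps.* Condition on the vertical coordinate of $U$, which fixes the horizontal lines. For real $t$ and $h\le\Delta$, let $\mathcal A(t,h)$ be the set of anchors of those full groups of $\mathcal G^*$ that

- are split by the vertical line with abscissa $t$,
- have $\ell_g\le\eta h$, and
- are not split by any horizontal line of level above $h$.

For horizontal chains, the last condition instead excludes vertical lines of level at least $h$. In both cases $\mathcal A(t,h)$ increases with $h$ and does not depend on the remaining coordinate of $U$. If the line at $t$ has level $h$, then $\mathcal A(t,h)$ is exactly the set of anchors of the groups assigned to it.

Let $G(t,y,h)$ be the length of the gap between consecutive points of $\mathcal A(t,h)$ that contains $y$, or $\infty$ if there is none. Gaps within a chain have length at most $\eta h$. So their squares, summed over a line of level $h$ at $t$, total at most

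$$\phi_h(t)=\int G(t,y,h)\,\mathbf 1\{G(t,y,h)\le\eta h\}\,dy,$$

where the integrand is zero when $G=\infty$. The vertical lines of side $h$ have spacing $h$ and a uniform offset. The expected sum of all squared gaps is therefore at most

$$\sum_h\frac1h\int\phi_h(t)\,dt=\iint\sum_h\frac{G(t,y,h)}h\,\mathbf 1\{G(t,y,h)\le\eta h\}\,dy\,dt.$$

Fix $(t,y)$ with $y$ not an anchor. Then $G(t,y,h)$ is nonincreasing in $h$ and bounded away from zero. If any side satisfies $G(t,y,h)\le\eta h$, there is a smallest one, $h_0$. The inner sum is then at most $\sum_{h\ge h_0}\eta h_0/h\le2\eta$.

The inner sum vanishes outside the bounding box of the data, whose area is at most $4r^2$. The expected sum of squared gaps is thus at most $8\eta r^2$. Together with (A.4), this proves the lemma. ∎

### A.3 The Dynamic Program

Let $\Sigma$ be the sum of the squared sides of all branching cells.

**Lemma A.5 (Rounding).** *If $\mathcal G'$ is admissible and $M$-light, the dynamic program returns an admissible partition of cost at most*
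$$\Big(\sqrt{W(\mathcal G')}+2^{-b}\sqrt{kv2^vM\Sigma}\Big)^2.$$

*Proof.* For $g\in\mathcal G'$, let $h_g$ be the side of its home, with $h_g=0$ if $\ell_g=0$. At each node, $\mathcal G'$ induces a partial solution, which exports the units whose groups leave the node. We claim that the node stores a solution with the same signature and cost at most

$$\sum_{g\text{ inside the node}}\big(\sqrt{W(g)}+\sqrt{kv}\,2^{-b}h_g\big)^2.$$

This is clear at leaves. At a node of side $h$, take the stored solutions of the children that induction provides. Since cells are nested, their exported units correspond one to one with the units that $\mathcal G'$ exports from the children. Corresponding units share a cell of side $2^{-b}h$.

For each group of $\mathcal G'$ whose home is this node, form the corresponding group from the pool. Each member has moved by at most $\sqrt v\,2^{-b}h$. Centering is an orthogonal projection, so $\sqrt{W(g)}$ changes by at most $\sqrt{kv}\,2^{-b}h$. The units left in the pool have the required signature. The program tries this candidate, which proves the claim.

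At most $2^vM$ groups have a given branching cell as their home, so $\sum_gh_g^2\le2^vM\Sigma$. Apply Minkowski's inequality at the top node. ∎

**Proof of Theorem 3.1.** The bound on $W^*$ follows from Lemma A.1 in case (ii). In case (i) it follows from Lemma A.2, since $W^*\le k\sum_g\ell_g^2+4kr^2$, with the sum over full groups. Take $d=2$ in case (i).

Next we bound $\Sigma$. If $v=2$, at most $\min(n,(2\Delta/h)^2)$ cells of side $h$ are occupied, so $\Sigma\le Cr^2\log n$. In case (ii), at most $3^v$ cells of side $h$ contain a unit of norm at most $h$, so $\Sigma\le C\Delta^2+\Gamma(S)\le CB_d(S)$. In both cases, the choice of $b$ gives $4^{-b}M\Sigma\le CM^{-3}B_d(S)$.

Put $M_0=\lceil4^vC_0\rceil$, and let $\eta$ be the smallest power of $1/2$ with $C_0\eta^{-v}\le M$. Then $\eta\le1/4$ and $\eta\le CM^{-1/v}$. Take $\mathcal G'$ from Lemma A.3 or Lemma A.4. Lemma A.5 and the inequality $(x+y)^2\le(1+1/M)x^2+(1+M)y^2$ give

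$$W(\mathcal G)\le(1+1/M)\,W(\mathcal G')+CM^{-2}B_d(S).$$

Take expectations and use $W^*\le CB_d(S)$. ∎

## B Proofs of the Statistical Results

The covariates are now random, and $W^*=nF_n^*$ is the optimum over all strata. Let $\pi_R=P(R<|\psi|\le2R)$, let $\hat\pi_R$ be its empirical counterpart, and let $\bar P(t)=P(|\psi|>t)$.

Let $\delta_i$ be the distance from $\psi_i$ to its nearest neighbor among all $n$ units. By (A.1), every group of size at least two has $W(g)\ge\frac14\sum_{i\in g}\delta_i^2$. Hence

$$W^*\ge\tfrac14\sum_{i\in S_n\setminus Z}\delta_i^2, \tag{B.1}$$

where $Z$ is the set of units left as singleton remainders, so that $|Z|\le L$.

**Lemma B.1 (Lower Bound).** *Let $\rho_n$ be a positive measurable function on a set $\mathcal E_n$. Suppose that for some $\Lambda$,*
$$P\big(\mathbb B(x,\eta\rho_n(x))\big)\le\Lambda\eta^d/n\qquad\text{for all }x\in\mathcal E_n,\ \eta\in(0,1].$$
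*Put $\nu_n=n\int_{\mathcal E_n}\rho_n^2\,dP$. If $\sup\rho_n^2=o(\nu_n)$, then $\nu_n/W^*=O_p(1)$.*

*Proof.* Let $w_i=\rho_n(\psi_i)^2$ if $\psi_i\in\mathcal E_n$, and $w_i=0$ otherwise. Since $E\sum_iw_i^2=o(\nu_n^2)$, Chebyshev's inequality gives $\sum_iw_i=\nu_n(1+o_p(1))$. Applying it again, conditionally, to the sampling indicators gives $\sum_{i\in S_n}w_i\ge q_0\nu_n/2$ with probability tending to one.

By a union bound, the sum of the $w_i$ over units with $\delta_i^2<\eta^2w_i$ has mean at most $\Lambda\eta^d\nu_n$. It is therefore at most $q_0\nu_n/4$ with probability at least $1-4\Lambda\eta^d/q_0$. On the intersection of these events, (B.1) gives

$$4W^*\ge\eta^2\big(q_0\nu_n/4-L\sup\rho_n^2\big).$$

Since $\eta$ is arbitrary, the claim follows. ∎

**Proof of Theorem 3.2.** Take $d=v$ in cases (b), (c) and (d), and write $B=B_d([n])$. Summing Theorem 3.1 over the strata gives $W^*\le CB$. It also gives

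$$E\big[W(\mathcal G_n)-W^*\mid\text{covariates, strata}\big]\le\epsilon_nB$$

for a deterministic sequence $\epsilon_n\to0$. The gap is nonnegative. By Markov's inequality, it suffices to show that $B=O_p(\mu_n)$ and $\mu_n/W^*=O_p(1)$.

*Cases (a) and (b).* In case (a), Jensen's inequality gives $EB\le n^\beta\sum_RR^2\pi_R^\beta$. The sum is finite, because $\pi_R\le\min(1,CR^{-\alpha})$ and $\alpha\beta>2$. In case (b), $B$ is bounded.

In both cases, for large $\Lambda$, the set of $x$ with $P(\mathbb B(x,s))\le\Lambda s^d$ for all $s>0$ has positive probability. Apply Lemma B.1 on this set with $\rho_n=n^{-1/d}$.

*Case (c).* A union bound gives $\max_i|\psi_i|=O_p((\log n)^{1/\gamma})$, so $B=O_p(\mu_n)$. Take

$$\mathcal E_n=\{x:|Hx|^\gamma\le\tfrac12\log n\},\qquad\rho_n(x)=\big(ne^{-|Hx|^\gamma}\big)^{-1/2}\le n^{-1/4}.$$

On a ball of radius $n^{-1/4}$ centered in $\mathcal E_n$, the function $|Hx|^\gamma$ varies by $o(1)$, uniformly in the center. So Lemma B.1 applies. The resulting $\nu_n$ is comparable to the area of $\mathcal E_n$, which is of order $\mu_n$.

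*Case (d).* Let $r_1\ge r_2\ge\cdots$ be the ordered norms, and let $e_1,e_2,\dots$ be iid standard exponential variables. For each fixed $J$, the vector $(r_j/t_n)_{j\le J}$ converges in law to $((e_1+\dots+e_j)^{-1/\xi})_{j\le J}$ (Resnick, 1987, Chapter 4). In particular $r_1=O_p(t_n)$, which bounds $B$ when $v=2$.

For $v\ge3$, on the event $r_1\le Jt_n$, only radii $R\le Jt_n$ contribute to $B$. Their contribution has mean at most $\sum_{R\le Jt_n}R^2(n\bar P(R))^\beta$. The ratio of consecutive terms tends to $2^{2-\xi\beta}>1$ as $R\to\infty$. The sum is therefore of the order of its last term, which is $O(t_n^2)$. Thus $B=O_p(\mu_n)$.

For the lower bound, take $J$ large. By Chebyshev's inequality, more than $L$ of the $J$ units of largest norm belong to $S_n$, with probability at least $1-C/J$. One of them then lies outside $Z$, and (B.1) gives

$$4W^*\ge\min_{j\le J}(r_j-r_{j+1})^2.$$

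After division by $t_n^2$, the right side converges in law to an almost surely positive limit. Hence $\mu_n/W^*=O_p(1)$. ∎

**Proof of Theorem 3.3.** Take any $d>2$ with $d\ge v$. Sum Lemma A.1 over the strata and apply Hölder's inequality to obtain

$$F(\mathcal G_n)\le C\sum_RR^2\min\big(\hat\pi_R,\ N^{-2/d}\hat\pi_R^\beta\big). \tag{B.2}$$

(i) Take $d=v$ if $v\ge3$. If $v\le2$, take $d$ so close to $2$ that $\alpha\beta<2$. The numbers $u_R=R^\alpha\pi_R$ are summable. With $R_0=N^{1/\alpha}$, Jensen's inequality and (B.2) give

$$E\,F(\mathcal G_n)\le CR_0^{2-\alpha}\sum_{R>R_0}u_R+CN^{-2/d}\sum_{R\le R_0}R^2\pi_R^\beta.$$

The first term is $o(N^{2/\alpha-1})$. For the second, write $R^2\pi_R^\beta=R^{2-\alpha\beta}u_R^\beta$.

- If $\alpha\beta<2$, the sum is $o(R_0^{2-\alpha\beta})$, because $u_R\to0$ as $R\to\infty$. The second term is then $o(N^{2/\alpha-1})$.
- If $\alpha\beta=2$, the radii $R\le1$ contribute at most $4/3$. By Hölder's inequality, the rest contribute $O((\log N)^{2/d})$.
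- If $\alpha\beta>2$, the sum is bounded.

In the last two cases $N^{2/\alpha-1}\le N^{-2/d}$, which completes (i).

(ii) If $t^2\bar P(t)\to0$, then $\max_i|\psi_i|\le\sqrt n$ with probability tending to one. The radii $R\le\sqrt n$ contribute to (B.2) an amount whose mean is at most

$$Cn^{-2/d}\sum_{R\le\sqrt n}R^{4/d}\big(R^2\bar P(R)\big)^\beta=o(1).$$

Conversely, suppose the tail condition fails, and put $a_j=4^j\bar P(2^j)$. Then for some $c>0$, we have $a_j\ge c$ infinitely often. Infinitely many of these $j$ also satisfy $a_{j-1}\le2a_j$. Otherwise, backward induction would give $a_{j_0}\ge2^{j-j_0}c$ for a fixed $j_0$ and arbitrarily large $j$.

For such a $j$, put $t=2^j$ and $n=k\lceil1/\bar P(t)\rceil$. Then $\bar P(t/2)\le8\bar P(t)$ and $n\le2k/\bar P(t)$. Consider the event that one unit has norm above $t$ and all others have norm at most $t/2$. Its probability is

$$n\bar P(t)\big(1-\bar P(t/2)\big)^{n-1}\ge e^{-16k}-o(1).$$

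Since $k$ divides $n$, there is no remainder. On this event, (B.1) gives $F_n^*\ge t^2/(16n)\ge c/(32k)$. ∎

**Proof of Corollary 4.1.** Given the data and the partition, $\hat\theta$ has mean $n^{-1}\sum_i(Y_i(1)-Y_i(0))$. Its variance, multiplied by $n$, is $k/\{(k-1)p(1-p)\}$ times the objective (1.1) with $\bar Y_i$ in place of $\psi_i$. This is the usual formula for complete randomization within groups.

The residuals $\bar Y_i-m(\psi_i)$ are independent and centered given the covariates and the partition. The law of total variance therefore gives

$$n\operatorname{Var}(\hat\theta)-V=\frac{k}{(k-1)p(1-p)}\,E\Big[\frac1n\sum_g\sum_{i\in g}\big(m(\psi_i)-\bar m_g\big)^2\Big],$$

where $\bar m_g$ is the group average of $m(\psi_i)$. For Lipschitz $m$, the expectation is at most $C\,EF(\mathcal G_n)$. Averaged over $m(\psi)=u'\psi$, it equals $EF(\mathcal G_n)/v$.

The proof of Theorem 3.2 gives $EB=O(\mu_n)$ and $EW^*\ge c\mu_n$ for large $n$. Theorem 3.1 then yields $EF(\mathcal G_n)=(1+o(1))EF_n^*=O(n^{-2/d})$, which proves both claims. ∎
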